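\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\SG}{\mathit{SG}}
\newcommand{\parent}{\mathrm{par}}
\newcommand{\suf}{\mathrm{suf}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}

\title{Smoothing Structured Decomposable Circuits\\ with a Tree of Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shih, Van den Broeck, Beame and Amarilli showed that a structured decomposable circuit with $m$ edges and $n$ variables can be smoothed in time $O(m\cdot\alpha(m,n))$, preserving determinism. Their proof uses a doubly recursive range-sum scheme, together with a further argument that the scheme can be run without overhead. We give a short, self-contained proof of the same theorem. The algorithm makes two scans for each power-of-two block size, guided by one tree on the numbers $0,\dots,\lfloor\log_2 n\rfloor$. The analysis consists of a convergent series and a one-paragraph bound on the size of that tree.
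\end{abstract}

\section{Introduction}

Many probabilistic inference tasks can be solved in one or two passes over a circuit, provided that the circuit is \emph{smooth}: the children of each $\oplus$-gate must have the same variables. Any decomposable circuit can be made smooth in quadratic time by supplying the missing variables individually \citep{Darwiche01}. The main theorem of \citet{Shih19} lowers this to $O(m\cdot\alpha(m,n))$ for structured decomposable circuits, where $\alpha$ is the inverse Ackermann function.

In a structured circuit the missing variables form intervals, so the difficulty lies in building a tautology for each of $O(m)$ intervals. This is an instance of the semigroup range-sum problem, for which there are two established approaches. One is path compression, which needs an amortized analysis \citep{Tarjan75,Tarjan79}. The other cuts the sequence into blocks, and recurses both inside each block and on the sequence of block sums \citep{Yao82,AS87,CR89}. One must then solve a two-parameter recurrence, and also locate each interval in the recursion quickly. \citet{AS87} locate intervals with look-up tables. \citet{Shih19}, who start from the scheme of Chazelle and Rosenberg, develop a jump technique and a padding argument.

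Our contribution is a proof of the full theorem (Theorem~\ref{thm:main}) that needs none of these devices, and that invokes no result on range sums. It has two ingredients. The first (Lemma~\ref{lem:scheme}) is that \emph{any} tree on the scales $0,\dots,\lfloor\log_2 n\rfloor$ in which parents are smaller than their children gives a range-sum scheme. An interval costs the depth of the tree, and each child of node $i$ costs $n/2^i$ in preprocessing. The second (Lemma~\ref{lem:tree}) is that if we grow a tree depth-first, giving node $i$ a number of children linear in $i$, then its size is an Ackermann function of its depth. Table~\ref{tab:summary} compares the proofs.

Several ideas come from earlier work. The reduction to range sums is due to \citet{Shih19}, and we carry it out with the intervals of gates used by \citet{ABJM17}. Prefix and suffix sums of blocks underlie all the recursive schemes above, and ours can be read as such a scheme unrolled, with aligned power-of-two blocks. When the tree is a star, it is essentially the $O(n\log n)$ scheme of \citet{AS87}, also known as the disjoint sparse table. The series $\sum_i i/2^i$ plays the same role here as in rank-based analyses of union-find, and a related tree with index-dependent degrees appears in the heaps of \citet{HIRR26}. What we have not found elsewhere is the description of the whole scheme by one depth-first tree on the scales.

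Section~\ref{sec:background} fixes notation, Section~\ref{sec:smoothing} reduces smoothing to intervals, and Section~\ref{sec:algorithm} handles the intervals and proves the theorem.

\begin{table}[ht]
\centering\small
\caption{What each proof uses to handle the intervals.}\label{tab:summary}
\begin{tabular}{p{2.7cm}p{2.6cm}p{2.4cm}p{2.6cm}}
\toprule
\textbf{Proof} & \textbf{Construction} & \textbf{Cost analysis} & \textbf{Finding the pieces}\\
\midrule
\citet{Tarjan79} & path compression & amortization & parent pointers\\
\citet{AS87} & double recursion & recurrence & tables for in-block intervals\\
\citet{Shih19} & double recursion, padding & recurrence & jump technique\\
This paper & two scans per scale & one series & parent pointers\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

We work in the setting of \citet{Shih19}.

\begin{definition}
A \textbf{circuit} is a rooted directed acyclic graph whose gates are literals, disjunctions ($\oplus$) and conjunctions ($\otimes$). A gate $p$ \textbf{mentions} the set $\vars_p$ of variables whose literals are reachable from it. The circuit is \textbf{decomposable} if the children of each $\otimes$-gate mention disjoint sets. It is \textbf{deterministic} if no assignment makes two children of the same $\oplus$-gate true.
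\end{definition}

Childless $\oplus$- and $\otimes$-gates are the constants false and true. We write $\top$ for the latter.

\begin{definition}
A \textbf{vtree} is a full binary tree whose leaves are the variables. A circuit is \textbf{structured decomposable} if its $\otimes$-gates have zero or two children and some map $\rho$ from its gates to the nodes of a vtree satisfies the following.
\begin{itemize}
\item A literal is mapped to the leaf of its variable.
\item The children of a $\oplus$-gate $p$ are mapped into the subtree rooted at $\rho(p)$.
\item The two children of a $\otimes$-gate $p$ are mapped into the left and the right subtree of $\rho(p)$, respectively.
\end{itemize}
\end{definition}

Throughout, $n\ge1$ is the number of variables and $m\ge n$ is the number of edges. As in \citet{Shih19}, the circuit comes with its vtree. We name the variables $x_0,\dots,x_{n-1}$ in the left-to-right order of the leaves, and identify $x_a$ with $a$. An \emph{interval} is a possibly empty set of consecutive variables. Time is measured on a standard RAM with $O(\log m)$-bit words.

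\begin{definition}
\textbf{Ackermann's function} is given, for $x\ge0$ and $d\ge1$, by
\[
A(0,x)=2x,\qquad A(d,0)=1,\qquad A(d,x+1)=A(d-1,A(d,x)).
\]
Its \textbf{inverse} is $\alpha(m,n)=\min\{d\ge1 : A(d,4\lceil m/n\rceil)>\log_2 n\}$.
\end{definition}

This is the function $\alpha$ of \citet{Tarjan75}. He starts the recursion from $A(d,1)=2$, which gives the same values for all $x\ge1$.

\section{Smoothing}\label{sec:smoothing}

\begin{definition}
A circuit is \textbf{smooth} if each $\oplus$-gate has children that all mention the same set. To \textbf{smooth} a decomposable circuit is to compute an equivalent circuit that is smooth and decomposable, and that is deterministic if the input is.
\end{definition}

\begin{definition}
A \textbf{smoothing gate} $\SG(J)$ for a set $J$ of variables is a gate that mentions exactly $J$, is always true, and is the root of a smooth, deterministic and decomposable circuit.
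\end{definition}

Thus $\top$ is a smoothing gate for $\emptyset$, and $x_a\oplus -x_a$ is one for $\{a\}$. If $J$ and $K$ are disjoint, then $\SG(J)\otimes\SG(K)$ is one for $J\cup K$. We build all smoothing gates by these three rules.

\begin{lemma}\label{lem:reduction}
Smoothing a structured decomposable circuit reduces, in time $O(m)$, to building smoothing gates for at most $2m$ intervals.
\end{lemma}

\begin{proof}
Let $I_p$ be the smallest interval containing $\vars_p$ in the input circuit. One bottom-up pass finds the endpoints of all these intervals. By induction, the variables in $\vars_p$ are leaves of the subtree at $\rho(p)$. The leaves of a subtree form an interval, so the children $c_1,c_2$ of a $\otimes$-gate have disjoint intervals $I_{c_1},I_{c_2}$. Now change the inputs of each gate $p$ as follows.
\begin{itemize}
\item If $p=c_1\otimes c_2$, then $J=I_p\setminus(I_{c_1}\cup I_{c_2})$ is an interval. Feed $c_1\otimes\SG(J)$ to $p$ in place of $c_1$.
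\item If $p$ is a $\oplus$-gate, then for each child $c$ the set $I_p\setminus I_c$ is a disjoint union of two intervals $J,K$. Feed $(\SG(J)\otimes c)\otimes\SG(K)$ to $p$ in place of $c$.
\end{itemize}
By induction from the leaves, each original gate $p$ keeps its Boolean function and now mentions exactly $I_p$. Hence every $\otimes$-gate joins disjoint sets, and all children of an original $\oplus$-gate $p$ mention $I_p$. These children compute the same functions as before, so determinism is preserved.
\end{proof}

\section{Smoothing Algorithm}\label{sec:algorithm}

Let $L=\lfloor\log_2 n\rfloor$, and call $0,\dots,L$ the \emph{scales}. For a scale $j$, the \emph{$j$-block} of a variable $a$ is
\[
B_j(a)=\{c\in[0,n-1] : \lfloor c/2^j\rfloor=\lfloor a/2^j\rfloor\}.
\]
In arrays, this block has index $\lfloor a/2^j\rfloor$. The number of $j$-blocks is $\lceil n/2^j\rceil\le 2n/2^j$. If $i<j$, each $j$-block is a union of consecutive $i$-blocks.

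\begin{definition}
A \textbf{tree of scales} is a tree on $\{0,\dots,L\}$, rooted at $0$, in which each $j\ge1$ has a parent $\parent(j)<j$. We write $\deg(i)$ for the number of children of $i$.
\end{definition}

\paragraph{Range-Sums from a Tree.}
For each $j$-block, we store only those prefixes and suffixes that consist of whole $\parent(j)$-blocks. What remains of an arbitrary prefix or suffix is left to the parent scale.

\begin{lemma}\label{lem:scheme}
Given a tree of scales of depth at most $k$, after preprocessing in time $O\big(n+n\sum_i\deg(i)/2^i\big)$ we can build a smoothing gate for any interval in time $O(k+1)$.
\end{lemma}

\begin{proof}
\textbf{Preprocessing:} Build $x_a\oplus -x_a$ for each $0$-block $\{a\}$. Then take $j=1,\dots,L$ in turn, and let $i=\parent(j)$. Each $j$-block consists of $i$-blocks $C_1,\dots,C_q$, from left to right, whose smoothing gates already exist. Scan them in both directions, building for $1\le r\le q$ the gates
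\[
P_r=P_{r-1}\otimes\SG(C_r),\qquad S_r=\SG(C_r)\otimes S_{r+1},\qquad\text{where } P_0=S_{q+1}=\top .
\]
Store $P_q$ as the smoothing gate of the $j$-block. Also store $\lft_j[C_r]=P_{r-1}$ and $\rgt_j[C_r]=S_{r+1}$, which are smoothing gates for the parts of the $j$-block before and after $C_r$. Scale $j$ takes constant time per $i$-block, that is, $O(n/2^{\parent(j)})$. Summing over $j$ gives the stated bound.

\textbf{Intervals:} Put $\suf(a,0)=\pre(a,0)=\SG(\{a\})$, and for $j\ge1$ and $i=\parent(j)$ put
\[
\suf(a,j)=\suf(a,i)\otimes\rgt_j[B_i(a)],\qquad
\pre(a,j)=\lft_j[B_i(a)]\otimes\pre(a,i).
\]
By induction on $j$, these are smoothing gates for $\{c\in B_j(a):c\ge a\}$ and $\{c\in B_j(a):c\le a\}$. Each is built with one array access and one new gate per edge of the path from $j$ to the root.

Empty intervals and singletons already have gates. For $[a,b]$ with $a<b$, let $j\le L$ be the highest bit position in which $a$ and $b$ differ. It is found in constant time by looking up $a\mathbin{\mathrm{xor}}b$ in a table of $\lfloor\log_2 y\rfloor$ for $1\le y<2n$, which takes time $O(n)$ to fill. The numbers $a$ and $b$ agree above bit $j$, and in that bit $a$ has $0$ and $b$ has $1$. So $B_j(b)$ is the $j$-block immediately after $B_j(a)$, and $\suf(a,j)\otimes\pre(b,j)$ is a smoothing gate for $[a,b]$.
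\end{proof}

\paragraph{Choosing the Tree.}
Children of large scales are cheap, so we want large scales to appear close to the root. Depth-first numbering achieves this.

\begin{definition}
For integers $t,k\ge1$, the tree $T(t,k)$ is grown depth-first, its nodes being numbered $0,1,2,\dots$ in preorder as they are created. Node $i$ receives $2(i+t)$ children if its depth is less than $k$, and none otherwise. The \textbf{height} of a node is $k$ minus its depth.
\end{definition}

Every subtree is finite, by induction on the height, so the process ends.

For example, in $T(1,2)$ the root has children $1$ and $6$, node $1$ has children $2,\dots,5$, and node $6$ has children $7,\dots,20$. The endpoints of $[77,700]$ first differ in bit $9$, and the path from $9$ to the root is $9,6,0$. Lemma~\ref{lem:scheme} therefore assembles this interval from the stored gates for
\[
\{77\},\quad[78,127],\quad[128,511],\quad[512,639],\quad[640,699],\quad\{700\}.
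\]

\begin{lemma}\label{lem:tree}
If node $i$ of $T(t,k)$ has height $d+1\ge1$ and $0\le x\le i+t$, then the subtree of $i$ contains a node numbered at least $A(d,x)$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, the last child of $i$ is $i+2(i+t)\ge 2x$. For $d\ge1$, let $c_0<c_1<\dots<c_{i+t}$ be the first $i+t+1$ children of $i$. We show that $c_x\ge A(d,x)$. First, $c_0\ge1=A(d,0)$. Next, suppose that $x<i+t$ and $c_x\ge A(d,x)$. Then the lemma for $d-1$ applies to the node $c_x$ with argument $A(d,x)$, so the subtree of $c_x$ contains a node numbered at least $A(d-1,A(d,x))=A(d,x+1)$. In preorder, $c_{x+1}$ comes after that node.
\end{proof}

\begin{theorem}[\citealp{Shih19}]\label{thm:main}
A structured decomposable circuit with $n$ variables and $m\ge n$ edges can be turned into an equivalent smooth and decomposable circuit in time $O(m\cdot\alpha(m,n))$. If the input is deterministic, then so is the output.
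\end{theorem}

\begin{proof}
Let $t=4\lceil m/n\rceil$ and $\alpha=\alpha(m,n)$. Grow $T(t,k)$ for $k=1,2,\dots$, one node at a time, and stop as soon as a node numbered $L$ is created. By Lemma~\ref{lem:tree} with $i=0$ and $x=t$, the tree $T(t,\alpha+1)$ has a node numbered at least $A(\alpha,t)>\log_2 n$. So we stop with $k\le\alpha+1$, having spent time $O(L+1)$ on each attempt.

The nodes $0,\dots,L$ of the last attempt form a tree of scales of depth at most $\alpha+1$, and
\[
n\sum_i\frac{\deg(i)}{2^i}\;\le\;n\sum_{i\ge0}\frac{2(i+t)}{2^i}\;=\;4n(t+1)\;=\;O(m).
\]
By Lemma~\ref{lem:scheme}, preprocessing takes time $O(m)$, and each of the at most $2m$ intervals of Lemma~\ref{lem:reduction} takes time $O(\alpha)$. A final traversal from the root of the circuit discards the unused gates.
\end{proof}

As in the original theorem, the output need not be structured. Deleting the smoothing gates and contracting the resulting one-child gates gives back the input, so this is also a \emph{smoothing-gate algorithm} in the sense of \citet{Shih19}.

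\section{Conclusion}

We have reproved that structured decomposable circuits can be smoothed in time $O(m\cdot\alpha(m,n))$. The algorithm never evaluates Ackermann's function, and the double induction inherent in that function is confined to Lemma~\ref{lem:tree}, a statement about integers. Each stored gate is found by one array access, so the running time comes with the gate count. Finally, Section~\ref{sec:algorithm} only joins adjacent intervals in left-to-right order. It therefore also proves the $O(m\cdot\alpha(m,n))$ time bound for range sums in any semigroup, with an adjoined identity in the role of $\top$.

\end{document}
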